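# Sharp Thresholds for Testing the Bradley–Terry–Luce Model Against Transitive and Random Utility Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every pair among $n$ agents is compared $k$ times. For $k\ge2$, Makur and Singh showed that the squared critical threshold for testing the Bradley–Terry–Luce (BTL) model against arbitrary alternatives is of order $1/(nk)$. They asked how stochastic transitivity affects this threshold, and whether $k\ge2$ is necessary. We answer both questions on the complete graph under a bounded dynamic range. Against strongly stochastically transitive alternatives, the squared threshold is $\Theta(1/(nk\log n))$ for $2\le k\le n^{1/4}$. For fixed $k$, the planted clique conjecture rules out this logarithmic gain in polynomial time. When $k=1$, the class of alternatives determines the exponent. The squared threshold is $\Theta(1/n)$ under strong transitivity, $\Theta(n^{-2/3})$ for mixed logit models, $n^{-2/3}$ up to logarithmic factors for all random utility models, and $\Theta(1)$ under moderate transitivity. All our tests for $k=1$ run in polynomial time.

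**Index Terms:** Bradley–Terry–Luce model, minimax testing, stochastic transitivity, random utility, deconvolution.

## I. Introduction

Rankings of players, products and language models are commonly obtained by fitting the BTL model [3], [4] to pairwise comparisons. The model gives agent $i$ a skill $\theta_i\in\mathbb R$ and asserts that
$$\mathbb P(i\text{ beats }j)=\sigma(\theta_i-\theta_j),\qquad \sigma(t)=\frac1{1+e^{-t}}.$$
Makur and Singh [1] formulated the problem of checking this assertion as a minimax test. On the complete graph with $k\ge2$ comparisons per pair, they found that the smallest detectable mean squared deviation is of order $1/(nk)$.

Their alternative is essentially unrestricted. However, someone who doubts the BTL model usually has a structured competitor in mind. The link function may be wrong, the agents may be ordered without having additive skills, or the comparisons may come from a heterogeneous population. Moreover, in a single round robin no pair meets twice, and the test of [1] does not apply. The role of stochastic transitivity and the necessity of $k\ge2$ are both left open in [1]. Our objective is to determine the critical threshold for each standard class of competitors, with and without repeated comparisons.

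### A. Related Literature

The closest work is [1], whose lower bound already holds under weak stochastic transitivity. It is extended to other known link functions in [2]. Lower bounds for testing Luce's axiom on general choice sets appear in [5]. Rastogi et al. [6] study the role of transitivity in *two-sample* testing. Our elementary bounds for moderate transitivity and our planted clique reduction are analogues of results in [6].

Counts of circular triads go back to Kendall and Babington Smith [7], and are studied for inhomogeneous tournaments in [8]. Lack of fit for real-valued comparisons is treated in [9], where the tests for $k=1$ require a known set of suspect agents.

A strongly stochastically transitive (SST) matrix can be estimated from one round robin with mean squared error $O(\log^2n/n)$ by an estimator that searches over all orderings [10]. The polynomial-time estimators of [11]–[13] reach $n^{-5/6+o(1)}$ at best. Tests based on these estimators inherit these rates.

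We borrow several ideas. The decomposition of log-odds in Section IV is that of HodgeRank [15], and grouping agents by win counts is standard in SST estimation [11], [23]. Logarithmic gains from unbiased estimation of polynomials are familiar in functional estimation [16], [17]. Signed four-cycle statistics are used for network testing in [18]. The device of removing low-rank perturbations one at a time comes from Brennan, Bresler and Huang [19]. See [20] for related thresholds in random geometric graphs.

### B. Main Contributions

The following table gives the order of the squared critical threshold.

| Alternative | $k=1$ | $2\le k\le n^{1/4}$ |
|---|---|---|
| Unknown link function, or SST | $1/n$ | $1/(nk\log n)$ |
| Mixed logit | $n^{-2/3}$ | $1/(nk)$ |
| Random utility | between $n^{-2/3}$ and $n^{-2/3}\log^2n$ | $1/(nk)$ |
| Moderately or weakly transitive, or unrestricted | $1$ | $1/(nk)$ |

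The last row uses known arguments. Our main contributions are the following.

1. With repeated comparisons, strong transitivity improves the rate of [1] by exactly a factor of order $\log n$ (Theorems 1 and 4). A slightly oscillating link function is already a hardest alternative.
2. With one comparison per pair, a polynomial-time test attains the optimal rate $1/n$ against SST alternatives, with no logarithmic loss (Theorem 2).
3. With one comparison per pair, population heterogeneity is detectable at the rate $n^{-2/3}$ and no better (Theorems 3 and 4).

### C. Outline

Section II defines the problem and Section III states the results. Section IV proves the properties of our separation measure. Sections V and VI prove the upper and lower bounds, and Section VII concludes.

### D. Notational Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. The indicator vector of a set $J$ is $\mathbf 1_J$, and $\mathrm i=\sqrt{-1}$. Positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$, may depend on the parameter $\delta$ below but not on $n$ or $k$. Throughout, $n$ is sufficiently large.

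## II. Formal Setup and Goal

**Definition 1 (Pairwise Comparison Model).** A model is a matrix $P=(p_{ij})\in[0,1]^{n\times n}$ with $p_{ij}+p_{ji}=1$. Each unordered pair plays $k$ games, all games are independent, and $i$ beats $j$ with probability $p_{ij}$. The law of the data is $\mathbb P_P$.

This is the symmetric version of the setting of [1], in which there is no home advantage. We impose the dynamic range condition that [1] uses for complete graphs.

**Assumption 1 (Dynamic Range).** For a fixed $\delta\in(0,\frac12)$, every $p_{ij}$ lies in $[\delta,1-\delta]$.

**Definition 2 (Model Classes).** Let $\mathsf{ALL}$ be the set of models satisfying Assumption 1. It has the following subclasses.

- $\mathsf{BTL}$: $p_{ij}=\sigma(\theta_i-\theta_j)$ for some $\theta\in\mathbb R^n$.
- $\mathsf{LST}$ (unknown link): $p_{ij}=f(\theta_i-\theta_j)$ for some $\theta$ and some nondecreasing $f$ with $f(t)+f(-t)=1$.
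- $\mathsf{SST}$: for some total order, $i\succeq j$ implies $p_{il}\ge p_{jl}$ for all $l$. We then call $i$ stronger than $j$.
- $\mathsf{MST}$: $p_{ij},p_{jl}\ge\frac12$ implies $p_{il}\ge\min\{p_{ij},p_{jl}\}$.
- $\mathsf{WST}$: $p_{ij},p_{jl}\ge\frac12$ implies $p_{il}\ge\frac12$.
- $\mathsf{MIX}$ (mixed logit, cf. [14]): the convex hull of $\mathsf{BTL}$.
- $\mathsf{RUM}$ (random utility): for $i\neq j$, $p_{ij}$ is the probability that $i$ precedes $j$ in some random ranking.

We have $\mathsf{BTL}\subset\mathsf{LST}\subset\mathsf{SST}\subset\mathsf{MST}\subset\mathsf{WST}$ and $\mathsf{BTL}\subset\mathsf{MIX}\subset\mathsf{RUM}$.

### A. Main Goal

Define the separation distance
$$\operatorname{dist}(P)=\frac1n\inf_{\theta\in\mathbb R^n}\big\|P-(\sigma(\theta_i-\theta_j))_{i,j}\big\|.$$
The separation measure of [1] is compared with Frobenius distance in [1, Theorem 1]. For a class $\mathcal C$, we test
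$$H_0:P\in\mathsf{BTL}\qquad\text{against}\qquad H_1:P\in\mathcal C,\ \operatorname{dist}(P)\ge\epsilon.$$
The risk of a possibly randomized test is the sum of its worst-case error probabilities under $H_0$ and $H_1$. The *critical threshold* $\varepsilon_{\mathsf c}(\mathcal C)$ is the infimum of those $\epsilon$ for which some test has risk at most $\frac12$. Trivially, $\varepsilon_{\mathsf c}\le1$.

## III. Main Results and Discussion

### A. Loop Defects and Separation Distance

All our tests are built from the defects in Kolmogorov's loop criterion on triangles:
$$\tau_{ijl}=p_{ij}p_{jl}p_{li}-p_{ji}p_{lj}p_{il},\qquad \Gamma_{ijl}=\log\frac{p_{ij}p_{jl}p_{li}}{p_{ji}p_{lj}p_{il}},\qquad D_{ij}=\frac1n\sum_l\tau_{ijl}.$$
These vanish under every BTL model, and $\tau$ has an unbiased estimator even when $k=1$. Hence we never estimate the skills.

**Proposition 1 (Loop Defects Measure Separation).** For $P\in\mathsf{ALL}$,
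$$4\delta^3n\operatorname{dist}(P)\le\delta^3\Big(\frac1{3n}\sum_{i,j,l}\Gamma_{ijl}^2\Big)^{1/2}\le\|D\|\le\Big(\frac1n\sum_{i,j,l}\tau_{ijl}^2\Big)^{1/2}\le3n\operatorname{dist}(P).$$

### B. Upper Bounds on Critical Threshold

We first record the bound of [1] in our symmetric setting.

**Proposition 2 (Unrestricted Alternatives).** For $k\ge2$, we have $\varepsilon_{\mathsf c}^2(\mathsf{ALL})\le C/(nk)$, by a polynomial-time test.

**Theorem 1 (Strong Transitivity, Repeated Comparisons).** For $2\le k\le n^{1/4}$,
$$\varepsilon_{\mathsf c}^2(\mathsf{SST})\le\frac{C}{nk\log n}.$$

The win rate of one agent is known only to accuracy $(nk)^{-1/2}$. Deconvolution nevertheless recovers averages of $D$ over agents whose true win rates agree to within $(nk\log n)^{-1/2}$. Under SST, these averages control $\|D\|$ outside a small submatrix, which we search exhaustively.

**Theorem 2 (Strong Transitivity, Single Comparisons).** For $k=1$, we have $\varepsilon_{\mathsf c}^2(\mathsf{SST})\le C/n$, by a polynomial-time test.

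Here agents with similar win rates take the place of repeated games.

**Theorem 3 (Random Utility, Single Comparisons).** For $k=1$, a polynomial-time test gives
$$\varepsilon_{\mathsf c}^2(\mathsf{MIX})\le Cn^{-2/3},\qquad\varepsilon_{\mathsf c}^2(\mathsf{RUM})\le Cn^{-2/3}\log^2n.$$

### C. Lower Bounds on Critical Threshold

**Theorem 4 (Lower Bounds).**

1. For every $k\ge1$, $\varepsilon_{\mathsf c}^2(\mathsf{LST})\ge c/(nk\log n)$.
2. For every $k\ge1$, $\varepsilon_{\mathsf c}^2(\mathsf{MIX})\ge c/(nk)$. For $k=1$, $\varepsilon_{\mathsf c}^2(\mathsf{MIX})\ge cn^{-2/3}$.
3. For $k=1$, $\varepsilon_{\mathsf c}^2(\mathsf{LST})\ge c/n$ and $\varepsilon_{\mathsf c}^2(\mathsf{MST})\ge c$.
4. For every $k\ge1$, $\varepsilon_{\mathsf c}^2(\mathsf{MST})\ge c/(nk)$. For $k\ge n$, the same bound holds for $\mathsf{SST}$.

Together with the inclusions between the classes, these results prove the table. Part 4 shows that Theorem 1 needs some restriction on $k$.

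The planted clique conjecture states that no polynomial-time algorithm distinguishes, with constant advantage, the random graph $G(n,\frac12)$ from the same graph with a random planted clique of size $o(\sqrt n)$.

**Proposition 3 (Computational Lower Bound).** Fix $k$. Under this conjecture, no polynomial-time test has risk at most $\frac12$ against $\mathsf{SST}$ when $\epsilon^2=o(1/n)$.

Thus, under the conjecture, the squared threshold for polynomial-time tests against SST is of order $1/n$ for every fixed $k$. It matches the statistical threshold when $k=1$ and exceeds it by a factor of order $\log n$ when $k\ge2$.

## IV. Proofs for Problem Formulation

*Proof of Proposition 1.* Let $A_{ij}=\log(p_{ij}/p_{ji})$, $\theta_i=\frac1n\sum_jA_{ij}$ and $R_{ij}=A_{ij}-\theta_i+\theta_j$. The matrix $R$ has zero row and column sums, and $\Gamma_{ijl}=R_{ij}+R_{jl}+R_{li}$. Hence $\sum\Gamma_{ijl}^2=3n\|R\|^2$. Since $\sigma$ is $\frac14$-Lipschitz, $\|R\|\ge4n\operatorname{dist}(P)$. This is the first inequality.

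The mean value theorem gives $\tau_{ijl}\Gamma_{ijl}\ge\delta^3\Gamma_{ijl}^2$. By the cyclic symmetry of $\tau$,
$$\|D\|\|R\|\ge\langle D,R\rangle=\frac1{3n}\sum\tau_{ijl}\Gamma_{ijl}\ge\delta^3\|R\|^2,$$
which is the second. The third is Cauchy–Schwarz.

Finally, $\tau_{ijl}$ is 1-Lipschitz in each of $p_{ij},p_{jl},p_{li}$, and it vanishes at every matrix $B=(\sigma(\theta_i-\theta_j))$. Therefore $\sum\tau_{ijl}^2\le9n\|P-B\|^2$, which gives the fourth. ∎

## V. Proofs of Upper Bounds

### A. Preliminaries

Assign each agent independently and uniformly to one of four groups $U,V,Z,S$. Define the $U\times V$ matrix
$$G_{ij}=\frac4n\sum_{l\in Z}\tau_{ijl}.$$
Then $|G_{ij}|\le4$, and $G=0$ under $H_0$. Call the split *good* if $\|G\|^2\ge\frac12\delta^6n^2\operatorname{dist}(P)^2$.

**Lemma 1 (Good Splits).** The split is good with probability at least $\delta^6/288$.

*Proof.* Given $i\in U$ and $j\in V$, the mean of $G_{ij}$ is $D_{ij}$. Jensen's inequality and Proposition 1 give $\mathbb E\|G\|^2\ge\|D\|^2/16\ge\delta^6n^2\operatorname{dist}(P)^2$. On the other hand, $\|G\|^2\le\frac{16}n\sum\tau_{ijl}^2\le144n^2\operatorname{dist}(P)^2$ always. ∎

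It therefore suffices to construct, for each small constant $\alpha>0$, a test with two properties:

- Under $H_0$, it rejects with probability $O(\alpha)$.
- Under $H_1$, the probability that the split is good and the test accepts is $O(\alpha)$.

Indeed, run the test with $r$ independent splits and reject if any run rejects. The risk is at most $O(r\alpha)+(1-\delta^6/288)^r$, which is below $\frac12$ for suitable constants $r$ and $\alpha$. In this section, constants other than those in $O(\alpha)$ may depend on $\alpha$. Except in Lemma 3, we condition on the split.

Let $X_{ij}$ be the fraction of $k'$ designated games between $i$ and $j$ that $i$ wins. Put
$$\hat\tau_{ijl}=X_{ij}X_{jl}X_{li}-X_{ji}X_{lj}X_{il},\qquad Y_{ij}=\frac4n\sum_{l\in Z}\hat\tau_{ijl}\quad(i\in U,\ j\in V).$$
Then $\mathbb EY=G$, and $Y$ uses no game involving $S$. If $k=1$, take $k'=1$. If $k\ge2$, take $k'=\lfloor k/2\rfloor$ and form an independent copy $Y'$ from other games.

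**Lemma 2 (Noise Bounds).** For every matrix $W$,
$$\mathbb Ee^{\langle W,Y-G\rangle}\le e^{6\|W\|^2/k'}.\tag1$$
Suppose that $k\ge2$ and $\Pi$ is the orthogonal projection onto a $q$-dimensional space of matrices. With probability at least $1-4e^{-x}$,
$$\big|\langle\Pi Y,\Pi Y'\rangle-\|\Pi G\|^2\big|\le\tfrac12\|\Pi G\|^2+C(\sqrt{qx}+x)/k.\tag2$$

*Proof.* Changing one game between $i\in U$ and $j\in V$ changes $\langle W,Y\rangle$ by at most $4|W_{ij}|/k'$. Changing one between $i\in U$ and $l\in Z$ changes it by at most $4\|W_{i,:}\|/(k'\sqrt n)$, and similarly for $V$ and $Z$. The squares of these bounds sum to at most $48\|W\|^2/k'$. The bounded differences inequality gives (1).

Let $N=\Pi(Y-G)$, $N'=\Pi(Y'-G)$ and $v=12/k'$. Let $g$ be a standard Gaussian in the range of $\Pi$. Using (1) twice, for $|t|v<1$,
$$\mathbb Ee^{t\langle N,N'\rangle}\le\mathbb Ee^{t^2v\|N\|^2/2}=\mathbb Ee^{t\sqrt v\langle g,N\rangle}\le\mathbb Ee^{t^2v^2\|g\|^2/2}=(1-t^2v^2)^{-q/2}.$$
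Chernoff's bound gives $|\langle N,N'\rangle|\le Cv(\sqrt{qx}+x)$ and $|\langle\Pi G,N+N'\rangle|\le C\sqrt{vx}\,\|\Pi G\|$, each with probability at least $1-2e^{-x}$. This implies (2). ∎

*Proof of Proposition 2.* Reject when $\langle Y,Y'\rangle>Cn/k$, and apply (2) with $q\le n^2$ and $x=\log(1/\alpha)$. ∎

The group $S$ is used to order the agents. Define the *scores* $s_i=\frac1n\sum_{l\in S}p_{il}\in[0,1]$. For $i\in U\cup V$, let $\hat s_i$ be the number of wins of $i$ against $S$, divided by $nk$. These variables have means $s_i$ and are independent of each other and of $Y,Y'$.

**Lemma 3 (Near Monotonicity).** Let $P\in\mathsf{SST}$. With probability $1-o(1)$ over the split, whenever $i'\succeq i$ and $j'\preceq j$,
$$G_{i'j'}\ge G_{ij}-C\big(|s_i-s_{i'}|+|s_j-s_{j'}|+n^{-3/4}\big).\tag3$$

*Proof.* Let $d(i,i')=\frac1n\sum_l|p_{il}-p_{i'l}|$. Write $G_{ij}=p_{ij}a_{ij}-p_{ji}b_{ij}$, where $a_{ij}=\frac4n\sum_{l\in Z}p_{jl}p_{li}$ and $b_{ij}=\frac4n\sum_{l\in Z}p_{lj}p_{il}$ are nonnegative. Passing to $(i',j')$ does not decrease $p_{ij}$, and it changes each of $a_{ij},b_{ij}$ by at most $4d(i,i')+4d(j,j')$.

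Under SST,
$$n|s_i-s_{i'}|=\sum_{l\in S}|p_{il}-p_{i'l}|.\tag4$$
This is a sum of independent $[0,1]$-valued variables whose mean is $nd(i,i')/4$. Chernoff's bound and a union bound give $d(i,i')\le8|s_i-s_{i'}|+n^{-3/4}$ for all pairs. ∎

Whenever $P\in\mathsf{SST}$, we assume from now on that (3) holds. The next lemma turns control of local averages of $G$ into control of its squared entries.

**Lemma 4 (Local Averages Control Energy).** Let $\mu,\nu$ be probability measures on $U,V$, and let $I\subset U$ and $J\subset V$. Let $b\ge n^{-3/4}$ satisfy
$$\int|s_i-s_{i'}|\,d\mu(i')\le b\quad(i\in I),\qquad\int|s_j-s_{j'}|\,d\nu(j')\le b\quad(j\in J).$$
Put $e(i)=\int G_{ij}\,d\nu(j)$ and $e'(j)=\int G_{ij}\,d\mu(i)$, and let $a\ge b+\int|e|\,d\mu+\int|e'|\,d\nu$. Then:

1. For $i\in I$, we have $\int|G_{ij}|\,d\nu(j)\le|e(i)|+Ca$. The symmetric bound holds for $j\in J$.
2. The $\mu\otimes\nu$-integral of $G_{ij}^2$ over $\{i\in I:|e(i)|\le a\}\times\{j\in J:|e'(j)|\le a\}$ is at most $Ca^2$.

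*Proof.* Any two agents are comparable, so (3) gives
$$\int|G_{ij}-G_{i'j}|\,d\nu(j)\le|e(i)-e(i')|+C\big(|s_i-s_{i'}|+n^{-3/4}\big).$$
Averaging over $i'\sim\mu$ bounds $\int|G_{ij}-e'(j)|\,d\nu(j)$ by $|e(i)|+Ca$. This proves part 1.

For part 2, let $i^*$ be the strongest row and $j^*$ the weakest column of the product set. Scores within $I$, or within $J$, differ by at most $2b$. On the product set, (3) therefore gives
$$\max\{G_{ij},0\}^2\le(|G_{ij^*}|+Cb)(|G_{i^*j}|+Cb).$$
The integral of the right side factorizes, and it is at most $Ca^2$ by part 1. For the negative part, use the weakest row and the strongest column. ∎

### B. Proof of Theorem 1

**The test.** Let $M=\lceil c_0\sqrt{nk\log n}\rceil$, where the small constant $c_0$ is chosen in Step 4. Let $\Pi_V$ project onto the matrices whose rows are trigonometric polynomials of degree at most $2M$ in $\hat s_j$. Define $\Pi_U$ similarly for columns.

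Call $\Lambda\subset U\times V$ *simple* if it can be built as follows. Choose ordered lists of at most $n^{0.87}$ agents from each of $U$ and $V$. Then take a union of at most $n^{0.975}$ rectangles whose sides are intervals of these lists.

The test rejects if either of the following occurs:

- $\langle\Pi Y,\Pi Y'\rangle>n^{0.82}/k$, where $\Pi$ is $\Pi_U$, $\Pi_V$, or the restriction to a single row or column.
- $(\sum_\Lambda Y_{ij})^2>|\Lambda|n^{0.98}/k$ for some simple $\Lambda$.

Apply (2) with $x=2\log n$ and $q\le n(4M+1)$. Since $k\le n^{1/4}$, we have $\sqrt{qx}+x\le Cn^{13/16}\log n=o(n^{0.82})$. The number of simple sets is $\exp(o(n^{0.98}))$, so (1) and a union bound control all their sums.

It follows that the type I error is $o(1)$. It also follows that, outside an event of probability $o(1)$, acceptance implies
$$\|\Pi G\|^2\le\frac{Cn^{0.82}}k,\qquad\Big(\sum_\Lambda G_{ij}\Big)^2\le\frac{C|\Lambda|n^{0.98}}k\tag5$$
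for all the above $\Pi$ and $\Lambda$. We show that (5) forces $\|G\|^2\le Cn/(k\log n)$, again outside an event of probability $o(1)$. The objects below belong to the analysis and may depend on $P$.

**Step 1: Smooth windows.** Let
$$K_0(u)=\Big(\frac{\sin(Mu/2)}{M\sin(u/2)}\Big)^4,\qquad K(u)=K_0(u)+K_0(u-\pi/M).$$
Then $K$ is a trigonometric polynomial of degree less than $2M$. Since $\sin^4+\cos^4\ge\frac12$,
$$K(u)\asymp(1+M|u|)^{-4}\qquad(|u|\le\pi).\tag6$$

Partition $V$ into cells according to $\lfloor Ms_j\rfloor$, and pick a representative $t$ from each nonempty cell. Define
$$N_t=\sum_{j\in V}K(s_j-s_t),\qquad\nu_t(j)=\frac{K(s_j-s_t)}{N_t},\qquad F_{jt}=\frac{K(s_j-s_t)}{\sqrt{N_t}},$$
and $b_t=M^{-1}+\int|s_j-s_t|\,d\nu_t(j)$. On the cell of $t$, we have $\nu_t\ge c/N_t$.

By (6), $\sum_tK(s_j-s_t)(1+M|s_j-s_t|)^2\le C$ for every $j$. With Cauchy–Schwarz, this gives
$$\sum_tN_t\le Cn,\qquad\sum_tN_tb_t^2\le\frac{Cn}{M^2},\qquad\Big\|\big(F_{jt}(1+M|s_j-s_t|)\big)_{j,t}\Big\|_{\rm op}\le C.\tag7$$
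Make the same definitions on $U$, and call the resulting matrix $F'$.

**Step 2: Energy outside a small submatrix.** Let $\gamma=n^{-0.14}$. Call an agent $j$ in the cell of $t$ *extreme* if $\nu_t\{j'\succeq j\}<\gamma$ or $\nu_t\{j'\preceq j\}<\gamma$. The cell has at most $C\gamma N_t$ extreme agents. Hence the sets $U_0,V_0$ of extreme agents have size at most $C\gamma n\le n^{0.87}$.

Apply Lemma 4 to the cells of $u\in U$ and $t\in V$, with measures $\nu_u,\nu_t$, with $b=b_u+b_t$, and with the smallest allowed $a$. Part 2 covers the pairs with $|e(i)|,|e'(j)|\le a$.

Consider any other pair $(i,j)\notin U_0\times V_0$. If $j$ is not extreme, average (3) over the agents on the appropriate side of $j$. Part 1 then gives $\gamma|G_{ij}|\le|e(i)|+Ca$. If $i$ is not extreme, we similarly get $\gamma|G_{ij}|\le|e'(j)|+Ca$. In both cases,
$$|G_{ij}|\le C\gamma^{-1}\max\{|e(i)|,|e'(j)|\}.$$
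By part 1 again, the pairs in row $i$ for which this maximum is $|e(i)|$ contribute at most $Ce(i)^2/\gamma$ to $\int G_{ij}^2\,d\nu_t(j)$. Columns are treated in the same way.

Thus the sum of $G_{ij}^2$ over this pair of cells, outside $U_0\times V_0$, is at most
$$CN_uN_t\Big(b_u^2+b_t^2+\gamma^{-1}\!\int e^2d\nu_u+\gamma^{-1}\!\int e'^2d\nu_t\Big).$$
Summing over $u,t$, and using (7) and $\sum_uN_u\nu_u(i)\le C$, yields
$$\sum_{(i,j)\notin U_0\times V_0}G_{ij}^2\le\frac{Cn^2}{M^2}+\frac C\gamma\big(\|GF\|^2+\|G^{\mathsf T}F'\|^2\big).\tag8$$

**Step 3: Energy inside the small submatrix.** Let $\lambda_0=1/(\gamma M)$. Entries of size $O(\lambda_0)$ in $U_0\times V_0$ contribute $O(n^2/M^2)$.

For $\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}$ with $\lambda\le1$, cut $U_0$ and $V_0$ into intervals according to $\lfloor s_i/\lambda\rfloor$. Within each product of two intervals, take the entries with $G_{ij}\ge2C_1\lambda$. Close this set under passing to a stronger row or a weaker column. The result is a Young diagram, and by (3) we have $G_{ij}\ge C_1\lambda$ on it if $C_1$ is large enough.

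A Young diagram with at most $n$ rows contains a rectangle with at least a $1/(1+\log n)$ fraction of its area. Indeed, its $x$th row has length at most $1/x$ times the largest rectangle area. Choose one such rectangle in each product. There are at most $4\lambda_0^{-2}\le n^{0.975}$ of them, so their union is simple. By (5),
$$\lambda^2\,\#\{(i,j)\in U_0\times V_0:G_{ij}\ge2C_1\lambda\}\le Cn^{0.98}\log n/k.$$
Negative entries are symmetric. Summing over the $O(\log n)$ values of $\lambda$ gives
$$\sum_{U_0\times V_0}G_{ij}^2\le\frac{Cn^2}{M^2}+\frac{Cn^{0.98}\log^2n}k.\tag9$$

**Step 4: Deconvolution.** It remains to bound $\|GF\|$. This quantity involves the true scores, whereas (5) involves the observed ones.

Write $K(u)=\sum_m\kappa_me^{\mathrm imu}$. For $g$ analytic on the disc $|\xi|\le4M$, put $K^g(u)=\sum_m\kappa_mg(m)e^{\mathrm imu}$. We claim that
$$|K^g(u)|\le C\sup|g|\cdot K(u).\tag{10}$$
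To see this, fix a smooth $\chi$ that equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$. By Cauchy's estimates and integration by parts, $g(\xi)\chi(\xi/M)=\int\varphi(v)e^{-\mathrm i\xi v}dv$ with $|\varphi(v)|\le CM\sup|g|\,(1+M|v|)^{-6}$. Hence $K^g=\varphi*K$. By (6) and periodicity, $K(u-v)\le CK(u)(1+M|v|)^4$, and (10) follows.

Let $\psi_j(\xi)=\mathbb Ee^{\mathrm i\xi(\hat s_j-s_j)}$. Then
$$\log\psi_j(\xi)=k\sum_{l\in S}h\Big(p_{jl},\frac\xi{nk}\Big),\qquad h(p,u)=\log(1-p+pe^{\mathrm iu})-\mathrm ipu.$$
For small complex $u$, both $h$ and $\partial_ph$ are $O(|u|^2)$. With (4), this shows that on the disc
$$|\log\psi_j|\le\frac{CM^2}{nk},\qquad|\log\psi_j-\log\psi_t|\le\frac{CM^2}{nk}|s_j-s_t|.$$
For small enough $c_0$, it follows that $|1/\psi_t|\le n^{0.005}$ and $|\psi_j/\psi_t-1|\le n^{0.005}|s_j-s_t|$.

Define the real matrix $\hat F_{jt}=K^{1/\psi_t}(\hat s_j-s_t)/\sqrt{N_t}$. Its rows are independent. Its columns are trigonometric polynomials in $\hat s_j$, so $G\hat F=(\Pi_VG)\hat F$. Its bias is
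$$\mathbb E\hat F_{jt}-F_{jt}=K^{\psi_j/\psi_t-1}(s_j-s_t)/\sqrt{N_t}.$$
Also, (10) gives $|\hat F_{jt}|\le Cn^{0.005}(1+M|\hat s_j-s_j|)^4F_{jt}$. From (7), (10) and Hoeffding's inequality, we conclude that
$$\|\mathbb E\hat F-F\|_{\rm op}\le Cn^{0.005}/M,\qquad\mathbb E\|\hat F\|_{\rm op}^2\le Cn^{0.01}\log^8n.$$

We may assume $GF\ne0$. Let $W=GF/\|GF\|$ and $\Xi=\langle G\hat F,W\rangle$. Then $\mathbb E\Xi\ge\|GF\|-Cn^{0.005}\|G\|/M$. Since $\Xi$ is a sum of independent terms indexed by $j$,
$$\operatorname{Var}\Xi\le\max_j\|G_{:,j}\|^2\,\mathbb E\|W\hat F^{\mathsf T}\|^2\le\max_j\|G_{:,j}\|^2\,\mathbb E\|\hat F\|_{\rm op}^2.$$
Moreover, $\Xi\le\|\Pi_VG\|\|\hat F\|_{\rm op}$. By the Chebyshev and Markov inequalities, with probability $1-o(1)$,
$$\|GF\|\le n^{0.01}\Big(\|\Pi_VG\|+\max_j\|G_{:,j}\|+\|G\|/M\Big).\tag{11}$$
The symmetric bound holds for $\|G^{\mathsf T}F'\|$.

Combining (5), (8), (9) and (11), we obtain
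$$\|G\|^2\le\frac{Cn^2}{M^2}+\frac{Cn^{0.98}\log^2n}k+\frac{Cn^{0.16}}{M^2}\|G\|^2.$$
Hence $\|G\|^2\le Cn/(k\log n)$. On a good split, this is impossible once $\epsilon^2$ is a large enough multiple of $1/(nk\log n)$. ∎

### C. Proof of Theorem 2

We use two large integer constants, first $m$ and then $L$. In this proof, $c$ and $C$ may depend on $m$ but not on $L$, while $C_L$ may depend on both.

**Step 1: Blocks and weights.** Let $w=n^{-1/2}$. Put $\tilde s_j=\hat s_j+w\zeta_j$, where the $\zeta_j$ are independent standard Laplace variables, and let $z_j=\lfloor\tilde s_j/w\rfloor$. With probability $1-O(\alpha)$, all $\tilde s_j$ lie in $[-1,2]$ and $\sum_j(\tilde s_j-s_j)^2\le C$. We use these bounds in Steps 1, 3 and 4.

We describe the construction on $V$. The same construction is applied to $U$.

A *bin* is a maximal set of agents with the same value of $z_j$. Every bin with at least $L$ agents is a *block*. Merge the other bins, in increasing order of $z$, into blocks with sizes in $[L,2L)$. Fewer than $L$ agents are left over.

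The merged blocks form one class, and the other blocks are classified by $\lfloor\log_2|J|\rfloor$. Let $J^+$ and $J^-$ be the $m$th blocks after and before $J$ in its class. If both exist, put
$$\lambda_J=w\Big(1+\max_{J^+}z-\min_{J^-}z\Big).$$
Otherwise put $\lambda_J=1$. The values $\lambda_J$ in any one class sum to at most $C$. Summing geometrically over the classes gives $\sum_J\lambda_J\sqrt{|J|}\le C\sqrt n$ and $\sum_J\lambda_J^2/|J|\le C$.

Define
$$a_J=\frac{\sqrt{\lambda_J}}{(n|J|)^{1/4}}+\frac{L\lambda_J}{|J|},\qquad\omega_J=\frac{1+\lambda_J/a_J}{|J|},\qquad\Omega=\sum_J\omega_J\mathbf 1_J\mathbf 1_J^{\mathsf T}.$$
The preceding bounds imply
$$\omega_J\le2/L,\qquad\|\Omega\|^2\le Cn,\qquad\sum_J|J|a_J^2\le C_L.\tag{12}$$
Write $\|G\|_\Omega^2=\langle G\Omega,G\rangle=\sum_J\omega_J\|G\mathbf 1_J\|^2$. Let $\mathcal Q$ be the sum of this quantity and its analogue for the blocks of $U$.

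**Step 2: Regular agents.** Let $N$ be the size of the bin of $j$. Call $j$ *regular* if:

- $|z_j-s_j/w|\le m/3$;
- at most $N/4$ weaker agents $l$ in its group have $z_l\ge z_j+m$;
- at most $N/4$ stronger agents $l$ in its group have $z_l\le z_j-m$.

Hoeffding's inequality gives $\mathbb Ee^{|\hat s_l-s_l|/w}=O(1)$. The Laplace noise therefore ensures that $\mathbb P(z_l=z)\asymp e^{-|z-s_l/w|}$, with absolute constants.

Condition on a value $z_j=z$ satisfying the first requirement. For $l\prec j$, we have $s_l/w\le z+m/3$, and so
$$\mathbb P(z_l\ge z+m)=O(e^{-m/3})\,\mathbb P(z_l=z).$$
Thus the count in the second requirement has mean $O(e^{-m/3})\mathbb EN$, and likewise for the third. Since $N\ge1$ and $\operatorname{Var}N\le\mathbb EN$, Chebyshev's inequality gives $\mathbb P(N\le e^{-m/6}\mathbb EN)=O(e^{-m/6})$.

Consequently, each agent is irregular with probability $O(e^{-m/6})$. Choose $m$ so that, by Markov's inequality, pairs of regular agents carry at least half of $\|G\|^2$ with probability at least $1-\alpha$.

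**Step 3: The weighted block sums control the energy.** On these events, we claim that
$$\|G\|^2\le C\mathcal Q+C_Ln.\tag{13}$$

Let $b_J$ be the sum of $mw$, the range of $\tilde s$ on $J$, and the average of $|\tilde s-s|$ on $J$. The ranges of the merged blocks sum to at most 3, and the other ranges are at most $w$. Hence $\sum_J|J|b_J^2\le C_L$.

Let $e_J(i)$ and $\rho_J(i)$ be the averages of $G_{ij}$ and $|G_{ij}|$ over $j\in J$, and define $e_I(j)$ similarly. For blocks $I\subset U$ and $J\subset V$, apply Lemma 4 to their regular members, using the uniform measures on the whole blocks and
$$a_{IJ}=a_I+a_J+b_I+b_J+\frac1{|I|}\sum_{i\in I}|e_J(i)|+\frac1{|J|}\sum_{j\in J}|e_I(j)|.$$
Since $\omega_J\ge1/|J|$, (12) and part 1 of the lemma give
$$\sum_{I,J}|I||J|a_{IJ}^2+\sum_{I,J}|J|\sum_{i\in I\text{ regular}}\rho_J(i)^2\le C\mathcal Q+C_Ln.\tag{14}$$

The left-over agents contribute at most $32Ln$ to $\|G\|^2$. By part 2 and (14), the regular pairs with $|e_J(i)|,|e_I(j)|\le a_{IJ}$ contribute at most $C\mathcal Q+C_Ln$. By symmetry, it remains to treat the regular pairs with $|e_J(i)|>a_{IJ}$.

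If $J^\pm$ exist, their sizes are at least $|J|/2$. Regularity of $j$ then implies that at least half of $J^+$ is stronger than $j$ and at least half of $J^-$ is weaker. Averaging (3) over these halves gives
$$|G_{ij}|\le C\sum_\pm\big(\rho_{J^\pm}(i)+b_{J^\pm}\big)+C\lambda_J.$$
If either block does not exist, this bound holds without the sum, because $\lambda_J=1$. Therefore
$$G_{ij}^2\le C\sum_\pm\big(\rho_{J^\pm}(i)+b_{J^\pm}\big)^2+C\lambda_J|G_{ij}|.$$
The maps $J\mapsto J^\pm$ are injective, so by (14) the first terms sum to at most $C\mathcal Q+C_Ln$.

For the last term, part 1 gives $\rho_J(i)\le C|e_J(i)|\le Ce_J(i)^2/a_J$. Thus
$$\lambda_J\sum_{j\in J}|G_{ij}|\le C\omega_J\big(|J|e_J(i)\big)^2.$$
These terms sum to at most $C\mathcal Q$, which proves (13).

**Step 4: The test.** Give the agents independent uniform signs $\xi$, and put
$$Y^\pm_{ij}=\frac4n\sum_{l\in Z}(1\pm\xi_j)(1\pm\xi_l)\hat\tau_{ijl},\qquad T=\langle Y^+\Omega,Y^-\rangle.$$
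The test rejects if $T$, or its analogue with $U$ and $V$ exchanged, exceeds $C_2n$. This takes polynomial time.

Condition on $\Omega$ and the signs. The matrices $Y^+$ and $Y^-$ use disjoint sets of games, so they are independent. Denote their means by $G^\pm$. Each satisfies (1) about its own mean, with a larger constant. Hence $T$ has mean $\langle G^+\Omega,G^-\rangle$, and by (12),
$$\operatorname{Var}T\le Cn\|\Omega\|^2+C\sum_\pm\|G^\pm\Omega\|^2\le Cn^2+C\sqrt n\sum_\pm\|G^\pm\|_\Omega^2.\tag{15}$$
Under $H_0$ we have $G^\pm=0$, so a large $C_2$ makes the type I error $O(\alpha)$.

The monomials $\xi_j$, $\xi_l$ and $\xi_j\xi_l$ are orthonormal. By Cauchy–Schwarz,
$$\mathbb E_\xi\|(G^\pm-G)\mathbf 1_J\|^2\le\frac{48}n\sum_{i,\,j\in J,\,l}\tau_{ijl}^2.$$
On a good split, Proposition 1 and (12) then give $\mathbb E_\xi\|G^\pm-G\|_\Omega^2\le C\|G\|^2/L$.

Suppose that the split is good and $n\epsilon^2$ is large in terms of $L$. By (13), after exchanging $U$ and $V$ if necessary, $\|G\|_\Omega^2\ge c\|G\|^2$. Since $c$ does not depend on $L$, a large $L$ ensures $\|G^\pm-G\|_\Omega\le\|G\|_\Omega/8$ with probability $1-O(\alpha)$.

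The conditional mean of $T$ is then at least $\frac12\|G\|_\Omega^2\ge cn^2\epsilon^2$. By (15) and Chebyshev's inequality, the test rejects with probability $1-O(\alpha)$ once $n\epsilon^2$ exceeds a constant. ∎

### D. Proof of Theorem 3

Say that a matrix $A$ has *factorization bound* $\ell$ if
$$\|\operatorname{diag}(x)A\operatorname{diag}(y)\|_*\le\ell\|x\|\|y\|\quad\text{for all vectors }x,y.$$
This property is preserved under convex combinations.

A BTL matrix with $v_i=e^{\theta_i}$ has entries $\int_0^\infty v_ie^{-v_it}e^{-v_jt}dt$. It therefore has factorization bound $\max_i v_i/(2\min_i v_i)\le1/\delta$. By repeated halving, the matrix of a ranking is $\frac12I$ plus $\lceil\log_2n\rceil$ layers. Each layer is a sum of all-ones rectangles with disjoint row sets and disjoint column sets, so it has factorization bound 1. We may thus take $\ell=1/\delta$ on $\mathsf{MIX}$ and $\ell=C\log n$ on $\mathsf{RUM}$.

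The test rejects when
$$Q=\sum_{i\ne i',\ j\ne j'}Y_{ij}Y_{ij'}Y_{i'j}Y_{i'j'}$$
exceeds $C_3n^2$.

Condition on the games involving $Z$. The entries of $Y$ are then independent and bounded, with means
$$H_{ij}=\frac4n\sum_{l\in Z}\big(X_{li}\,p_{ij}\,X_{jl}-X_{il}\,p_{ji}\,X_{lj}\big).$$
The matrix $H$ has factorization bound $8\ell$. For fixed $i,j$, its summands are independent over $l$, so $\mathbb E\|H-G\|^2\le Cn$. Hence $\|H-G\|^2\le Cn$ with probability at least $1-\alpha$.

Let $u=\|H^{\mathsf T}H\|$, $x_i=\|H_{i,:}\|^2$ and $y_j=\|H_{:,j}\|^2$. Then $\|x\|,\|y\|,\|H\|_{\rm op}^2\le u\le\|H\|^2\le\sqrt n\,u$. Inclusion–exclusion gives
$$\mathbb EQ=u^2-\|x\|^2-\|y\|^2+\sum_{i,j}H_{ij}^4.\tag{16}$$

Expand $Q$ in products of distinct entries of $Y-H$. These products are orthogonal. Up to constants, their squared coefficients sum as follows.

- One entry: the coefficient is $4\big[(HH^{\mathsf T}H)_{ij}-H_{ij}(x_i+y_j)+H_{ij}^3\big]$, giving at most $u^3$.
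- Two entries in a common row or column: at most $nu^2$.
- Two opposite entries of the cycle: at most $\|H\|^4\le nu^2$.
- Three entries: at most $n^2\|H\|^2\le n^{5/2}u$.
- Four entries: at most $n^4$.

Therefore $\operatorname{Var}Q\le C(u^3+n^4)$. Under $H_0$ we have $u\le\|H\|^2\le Cn$, so a large $C_3$ makes the type I error $O(\alpha)$.

Now suppose that the split is good and $\epsilon^2\ge A\ell^2n^{-2/3}$, with $A$ large. Then $\|H\|^2\ge cn^2\epsilon^2$ and $\|H\|_*\le8\ell n$. Hölder's inequality for singular values gives
$$u^2\ge\frac{\|H\|^6}{\|H\|_*^2}\ge cA^3\ell^4n^2.$$
The factorization bound also controls the negative terms in (16). Indeed,
$$\|x\|^2=\langle\operatorname{diag}(x)H,H\rangle\le8\ell\|x\|\sqrt n\,\|H\|_{\rm op}.$$
So $\|x\|^2\le64\ell^2nu\le u^2/4$, and likewise for $y$. Thus $\mathbb EQ\ge u^2/2$. For large $A$, Chebyshev's inequality shows that the test rejects with probability $1-O(\alpha)$. ∎

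## VI. Proofs of Lower Bounds

### A. Preliminaries

We construct two priors that satisfy $H_0$ and $H_1$, respectively, with probability $1-o(1)$. If their data distributions are within total variation (TV) distance $\frac14$, then every test has risk above $\frac12$.

For a fixed model $B$ and a random skew-symmetric perturbation $W$ with independent copy $W'$, the Ingster–Suslina identity [21] reads
$$1+\chi^2(\mathbb E\mathbb P_{B+W}\,\|\,\mathbb P_B)=\mathbb E\prod_{i<j}\Big(1+\frac{W_{ij}W'_{ij}}{B_{ij}B_{ji}}\Big)^k.\tag{17}$$

**Lemma 5 (Separation).** Suppose that a prior makes the variables $\Gamma_{ijl}$ on disjoint triples independent, with $\sum\mathbb E\Gamma_{ijl}^2\ge cn^3\eta^2$ and $\mathbb E\Gamma_{ijl}^4\le C\eta^4$. If $P\in\mathsf{ALL}$ with probability $1-o(1)$, then $\operatorname{dist}(P)\ge c\eta$ with probability $1-o(1)$.

*Proof.* The variance of $\sum\Gamma_{ijl}^2$ is at most $Cn^5\eta^4$. Apply Chebyshev's inequality and Proposition 1. ∎

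**Lemma 6 (Cyclic Perturbation).** Let the phases $\phi_i$ be independent and uniform, either on the circle or on the four multiples of $\pi/2$. Let $W_{ij}=w_{ij}\sin(\phi_i-\phi_j)$, where $w$ is fixed and symmetric, $w_{ij}^2\le\eta^2B_{ij}B_{ji}$, and $B+W$ is a model. If $nk\eta^2\le c$, then
$$\mathrm{TV}(\mathbb E\mathbb P_{B+W},\mathbb P_B)\le Cnk\eta^2.$$
For $k=1$, the bound improves to $C(n\eta^2)^2$.

*Proof.* The right side of (17) is at most $\mathbb E\exp\big(k\sum_{i<j}W_{ij}W'_{ij}/(B_{ij}B_{ji})\big)$. By the product-to-sum formulas, the exponent is a sum of four quadratic forms, in the vectors $(\cos(\phi_i\pm\phi_i'))_i$ and $(\sin(\phi_i\pm\phi_i'))_i$. Their coefficient matrices have zero diagonal and Frobenius norm at most $nk\eta^2$.

For independent centered $x_i\in[-1,1]$ and a zero-diagonal matrix $A$ with $\|A\|\le c$, the moment generating function form of the Hanson–Wright inequality [22] states that $\mathbb Ee^{x^{\mathsf T}Ax}\le e^{C\|A\|^2}$. Hölder's inequality now gives $\chi^2\le C(nk\eta^2)^2$.

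For $k=1$, expand (17) over nonempty edge sets $E$:
$$\chi^2\le\sum_E\eta^{2|E|}\Big(\mathbb E\prod_{\{i,j\}\in E}\sin(\phi_i-\phi_j)\Big)^2.$$
The symmetry $\phi_i\mapsto\phi_i+\pi$ removes every graph with a vertex of odd degree. The symmetry $\phi\mapsto-\phi$ removes single triangles. A graph with even degrees is an edge-disjoint union of cycles. With $t_3=\binom n3\eta^6$ and $t_4=\sum_{r\ge4}(n\eta^2)^r$, we obtain
$$\chi^2\le e^{t_3+t_4}-1-t_3\le C(n\eta^2)^4.$$
Both claims follow from $\mathrm{TV}\le\sqrt{\chi^2}$. ∎

### B. Proof of Theorem 4

**Part 1.** Let $\omega=A\sqrt{nk\log n}$ with $A$ large, and let $\eta=1/(2\omega)$. Define
$$f(t)=\sigma(t)+\eta\sigma'(t)\sin(\omega t).$$
Since $|\sigma''|\le\sigma'$, the function $f$ is increasing. Also $f(t)+f(-t)=1$.

Draw the $\theta_i$ independently from the Gaussian density $\pi$ with mean zero and standard deviation $1/\log n$. The null prior uses the link $\sigma$, and the alternative prior uses $f$. Both satisfy Assumption 1 with probability $1-o(1)$.

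We have $\log(f(t)/f(-t))=t+\eta\sin(\omega t)+O(\eta^2)$. The phases $\omega\theta_i$ are asymptotically uniform modulo $2\pi$, so $\mathbb E\Gamma_{ijl}^2=(\frac32+o(1))\eta^2$ for distinct indices. Lemma 5 gives $\operatorname{dist}(P)\ge c\eta$.

Now consider the larger family
$$p_{ij}=\sigma(\theta_i-\theta_j)+\eta\sigma'(\theta_i-\theta_j)\sin(\phi_i-\phi_j).$$
The alternative has $\phi_i=\omega\theta_i$. If the phases are instead uniform and independent of $\theta$, then Lemma 6, applied conditionally on $\theta$, shows that the data are within TV distance $o(1)$ of the null. It therefore suffices to replace the phases one at a time, at a cost of $O(n^{-2})$ each.

Fix $i$ and condition on $(\theta_j,\phi_j)_{j\ne i}$. Let $\mathcal L(x;\theta,\phi)$ be the probability that the games of agent $i$ have outcomes $x$ when $(\theta_i,\phi_i)=(\theta,\phi)$. It is a product of at most $nk$ factors of the form $\sigma(t)(1+\eta s\,\sigma(-t))$, with $t=\pm(\theta-\theta_j)$ and $s=\pm\sin(\phi-\phi_j)$.

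The logarithm of each factor is real for real $t$. On the strip $|\operatorname{Im}t|\le1$, it is analytic with bounded second derivative. Hence
$$\sum_x|\mathcal L(x;\theta+\mathrm iy,\phi)|\le e^{Cnky^2}\qquad(|y|\le1).$$
Expand $\mathcal L=\sum_m\mathcal L_m(x;\theta)e^{\mathrm im\phi}$, which is a finite sum. Each coefficient $\mathcal L_m$ satisfies the same bound.

A uniform phase keeps only the term $m=0$. The replacement therefore costs at most
$$\sum_{m\ne0}\sum_x\Big|\int\pi(\theta)\mathcal L_m(x;\theta)e^{\mathrm im\omega\theta}d\theta\Big|\le\sum_{m\ne0}\exp\big(-|m|\omega y+Cnky^2+\tfrac12y^2\log^2n\big).$$
Here we shifted the contour to $\operatorname{Im}\theta=y\operatorname{sign}(m)$. With $y=\sqrt{\log n/(nk)}$ and $A$ large, this is $O(n^{-2})$.

**Part 2.** Let $\phi_i=\pi z_i/2$ with $z_i\in\{0,1,2,3\}$. For a small constant $b>0$, average the four BTL models with skills $b\cdot((z_i+u)\bmod4)$, where $u=0,1,2,3$. The result is
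$$p_{ij}=\tfrac12+c_*\sin(\phi_i-\phi_j),\qquad c_*=\tfrac18\big(3\tanh(b/2)-\tanh(3b/2)\big)>0.$$
By convexity, $\mathsf{MIX}$ contains every such matrix with amplitude $\eta\le c_*$, and all averages of such matrices. Taking uniform $z_i$ and $\eta=c/\sqrt{nk}$, Lemmas 5 and 6 prove the first claim.

For $k=1$, take $d$ independent phase vectors and put
$$p_{ij}=\tfrac12+W_{ij},\qquad W_{ij}=\frac{c_*}d\sum_{r=1}^d\sin\big(\phi_i^{(r)}-\phi_j^{(r)}\big).$$
Remove the $d$ summands one at a time, each time conditioning on those that remain. By Lemma 6, each removal costs at most $Cn^2/d^4$ in TV. The data are thus within $Cn^2/d^3$ of fair coin flips. This is at most $\frac14$ for $d=\lceil C'n^{2/3}\rceil$ with $C'$ large.

The three entries of $W$ on a triangle are uncorrelated. They satisfy $\mathbb EW_{ij}^2=c_*^2/(2d)$ and $\mathbb EW_{ij}^6\le C/d^3$. Since $\log(p_{ij}/p_{ji})=4W_{ij}+O(|W_{ij}|^3)$, Lemma 5 gives $\operatorname{dist}(P)^2\ge c/d\ge cn^{-2/3}$.

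**Part 3.** Let $\beta=(\frac12-\delta)/3$ and $q=\frac12+2\beta$. When $k=1$, independent centered perturbations of the entries leave the data distribution unchanged.

First, let agent 1 beat each other agent $j$ with probability $q+\beta\xi_j$, where the $\xi_j$ are independent uniform signs. Let all other games be fair. The mean matrix is BTL. Every realization lies in $\mathsf{LST}$: take $\theta_1=3$, $\theta_j=(1-\xi_j)/2$, and a link with $f(1)=\frac12$, $f(2)=q-\beta$ and $f(3)=q+\beta$. Whenever $\xi_j\ne\xi_l$, we have $|\tau_{1jl}|=\beta$. Proposition 1 gives $\operatorname{dist}(P)^2\ge c/n$ with probability $1-o(1)$.

Second, divide the agents into two halves, with fair games inside each half. For $i$ in the first half and $j$ in the second, let $p_{ij}=q+\eta\xi_{ij}$, with independent uniform signs and $\eta=\beta$. The mean matrix is BTL, every realization lies in $\mathsf{MST}$, and Lemma 5 gives $\operatorname{dist}(P)\ge c\eta$.

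**Part 4.** Use the last construction with $\eta=c/\sqrt{nk}$. By (17), $1+\chi^2\le\exp(Cn^2k^2\eta^4)$, which proves the claim for $\mathsf{MST}$.

If $k\ge n$, instead add independent perturbations $\pm\eta$ to all pairs of the BTL model with skills $bi/n$. Consecutive rows of that model differ entrywise by at least a constant multiple of $1/n$. Since $\eta\le c/n$ with $c$ small, the perturbed matrix is SST, and the same two bounds apply. ∎

### C. Proof of Proposition 3

Choose $0<\beta\le\frac12-\delta$ with $(1+2\beta)^k\le2$. Let $Q_0$ and $Q_1$ be the laws of $k$ independent coins with biases $\frac12$ and $\frac12+\beta$. Then $2Q_0-Q_1$ is a probability distribution.

Given a graph on $n$ vertices, divide the vertices into two fixed halves. For $i$ in the first half and $j$ in the second, generate the wins of $i$ against $j$ from $Q_1$ if the edge is present, and from $2Q_0-Q_1$ otherwise. Make all other games fair.

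Under $G(n,\frac12)$, all games are independent and fair, so $H_0$ holds. Suppose instead that a clique of size $N$ is planted, and that it meets the two halves in $I$ and $J$. Then $p_{ij}=\frac12+\beta$ on $I\times J$, and all other pairs are fair. This model is SST, with $I$ strongest and $J$ weakest.

For $i\in I$, $j\in J$ and $l\notin I\cup J$, we have $\tau_{ijl}=\beta/2$. If $N\to\infty$ and $N=o(n)$, Proposition 1 gives $\operatorname{dist}(P)\ge c\beta N/n$ with probability $1-o(1)$. A test with risk at most $\frac12$ at $\epsilon=o(n^{-1/2})$ would therefore detect cliques of size $N=\lceil Cn\epsilon/\beta+n^{1/4}\rceil=o(\sqrt n)$ with constant advantage. ∎

## VII. Conclusion

With repeated comparisons, the standard structural assumptions change the squared threshold for testing the BTL model by at most a logarithmic factor, and strong transitivity gains exactly that factor. With one comparison per pair, they decide whether testing is possible and determine its exponent.

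Our results concern the complete graph under Assumption 1, and we have not optimized the constants. Three questions remain open: the exact logarithmic factor for general random utility models when $k=1$, the SST threshold for $n^{1/4}<k<n$, and the corresponding rates on sparse observation graphs.
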